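# A Short Proof of the Wiener Limit for Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let
$$X_{n+1}=X_n+a_ng(X_n,\xi_n)$$
be a stochastic approximation with slowly vanishing gains. Kushner and Yang [*SIAM J. Control Optim.*, 31 (1993), pp. 1045–1062] deduced a Wiener limit for sums of the iterates over a long window from the Ornstein–Uhlenbeck limit of $X_n/\sqrt{a_n}$. We give a short proof under their conditions on the noise and on the linearization of the drift, without their Liapunov condition. The window length $q_n$ must satisfy $q_na_n\to\infty$, and $q_na_k^2\to0$ uniformly for $k$ in the window. This is weaker than their requirement when the gains in the window are $O(a_n)$, as their proof presupposes. For irregular gains their printed statement can fail, and an appendix determines exactly the gains and windows for which it holds.

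**Key words.** stochastic approximation, iterate averaging, martingale approximation, weak convergence

**AMS subject classifications.** 62L20, 60F17, 60G42

## 1. Introduction.

We study the recursion in $\mathbb R^r$
$$X_{n+1}=X_n+a_ng(X_n,\xi_n),\tag{1.1}$$
with its limit point placed at the origin. The gains are positive, tend to zero, have an infinite sum, and satisfy
$$a_n/a_{n+1}=1+o(a_n),\qquad\text{equivalently}\qquad 1/a_{n+1}-1/a_n\to0.\tag{1.2}$$

Ruppert [3] and Polyak and Juditsky [2] found that, with slow gains, the average of the iterates has the optimal asymptotic covariance. Yin [4] admitted mixing noise. Kushner and Yang [1] traced the phenomenon to the classical diffusion limit of $X_n/\sqrt{a_n}$. For windows of length $O(1/a_n)$, this is an application of the continuous mapping theorem. Their main result [1, Thm. 3.1] treats much longer windows. Its proof has seven parts and rests on global moment bounds obtained from two perturbed Liapunov functions.

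The closest later proofs are those of Fort [5], for the terminal average, and of Lee, Liao, Seo, and Shin [6] and Li, Liang, and Zhang [7], for the partial sum process. They take the limit covariance from convergence or ergodicity assumptions on the noise that [1] does not make, so they do not contain its theorem. In [6] and [7], the main difficulty is a sum whose weights depend on the upper limit of summation. That sum is not a martingale and needs its own uniform estimate. In [7], bounds on the errors of the iterates are also assumed.

The proof below works with a corrected iterate divided by $a_n$, rather than by $\sqrt{a_n}$. This quantity is driven by bounded martingale differences, and it is also the boundary term that appears when the iterates are summed. Stopping it when it ceases to be negligible also keeps the iterate near the origin. One stopping time therefore controls both the boundary term and the nonlinearity. No global moment bound, correlation estimate, or separate tightness argument is needed. Apart from elementary facts, the only outside result used is the functional central limit theorem for bounded martingale differences.

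Several ingredients are borrowed. The correction of the iterate is the perturbation in [1, (3.9)], a form of the Poisson equation method [8]. The matrices in Part 4 are a variant of the weights in [2], used to write a sum as a martingale plus a telescoping term in the manner of Gordin [9]. Reading the covariance off short blocks is the idea of Part 6 of the proof in [1]. We apply it to the noise and use the fact, known from Rootzén [10] and proved here in the case needed, that a Wiener limit forces a martingale's quadratic variation to converge. Localization near the limit point is standard; see [5], [11]. The simplification comes from the choice of stopping time and from the way these devices are combined.

The conditions are given in §2 and the theorem is proved in §3. The Appendix concerns irregular gains and is not used in that proof.

## 2. The conditions on the algorithm.

Put $t_n=\sum_{i<n}a_i$ and
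$$m_n(s)=\max\{k:t_k-t_n\le s\},\qquad U^n(s)=X_{m_n(s)}/\sqrt{a_{m_n(s)}}.$$
The symbol $\Rightarrow$ means weak convergence in the Skorohod space $D^r[0,\infty)$, a prime means transposition, and $w$ is a standard Wiener process. Limits of summation are rounded down.

**Assumption A2.1.** $U^n\Rightarrow U$, where $U$ is the stationary solution of
$$dU=GU\,dt+R_0^{1/2}\,dw,\tag{2.1}$$
the eigenvalues of $G$ have negative real parts, and $R_0$ is positive definite.

**The noise processes.** Let $\mathcal F_n=\sigma(X_i,\,i\le n;\ \xi_i,\,i<n)$, and write $E_n$ for conditioning on $\mathcal F_n$. Let $\bar g$ be a continuously differentiable centering function. Both noise models of [1] are allowed.

For exogenous noise, put $\psi_j(x)=g(x,\xi_j)-\bar g(x)$. For state dependent noise, the conditional law of $\xi_{n+1}$ given the past is $p(\xi_n,\cdot\,|X_n)$. In a sum starting at $n$, we then put $\psi_j(x)=g(x,\xi_j(x))-\bar g(x)$, where $\{\xi_j(x),j\ge n\}$ is the chain with kernel $p(\cdot,\cdot\,|x)$ started from $\xi_n$. In either case define
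$$h_n(x)=\sum_{j=n}^\infty a_jE_n\psi_j(x).$$

**Condition A2.2.** For a nonrandom constant $C$,
$$|\psi_n(x)|\le C,\qquad |g(x,\xi)|\le C(1+|x|),$$
$$|h_n(x)|\le Ca_n,\qquad |h_n(x)-h_n(y)|\le Ca_n|x-y|.$$

**Condition A2.3.** $\bar g(x)=Gx+O(|x|^2)$.

**Comments on the conditions.** These are (A2.1) and (A3.2)–(A3.4) of [1]. As in [1, (3.10b)], the series $h_n$ is understood to converge in a sense that allows termwise conditioning. Splitting off its first term gives
$$h_n(X_n)=E_n[a_n\psi_n(X_n)+h_{n+1}(X_n)].\tag{2.2}$$
This also holds for state dependent noise, because the chain frozen at $x=X_n$ takes its first step with the same kernel as the true noise. The noise model enters the proof only through (2.2). Since $\bar g$ grows at most linearly, the bound in (A2.3) holds for all $x$.

## 3. Averaging over a long window.

Define
$$M^n(t)=\frac1{\sqrt{q_n}}\sum_{k=n}^{n+q_nt}X_k,$$
and suppose that
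$$q_na_n\to\infty,\qquad q_n\max_{n\le k\le n+q_nT}a_k^2\to0\quad\text{for each }T<\infty.\tag{3.1}$$

**Comments on the window.** The requirement printed in [1] is
$$q_na_n\to\infty,\qquad q_na_n^{3/2}\to0,\qquad q_n=O(n).\tag{3.2}$$
The proof there also presupposes that $a_k=O(a_n)$ for $n\le k\le Kn$, for each $K$, which is automatic for nonincreasing gains. Indeed, [1, Lemma 3.1] asserts that $E|X_k|^2=O(a_n)$ in this range, while (A2.1) gives $\liminf E|X_k|^2/a_k>0$.

With this property, (3.2) implies (3.1). It also implies (3.1) for arbitrary gains if $q_n$ is nondecreasing, since then $q_na_k^2\le q_ka_k^2$. The Appendix shows that (3.2) alone is not sufficient.

**THEOREM 3.1.** *Assume* (1.2), (A2.1)–(A2.3), *and* (3.1). *Then $M^n\Rightarrow W$, a Wiener process with covariance $Vt$, where $V=G^{-1}R_0(G^{-1})'$.*

We use the martingale functional central limit theorem [12, Chap. 7, Thm. 1.4] in the following form. If $\{d_k\}$ are uniformly bounded martingale differences, $q_n\to\infty$, and
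$$\frac1{q_n}\sum_{k=n}^{n+q_nt}d_kd_k'\to tR_0\quad\text{in probability for each }t,\tag{3.3}$$
then the processes $W^n(t)=q_n^{-1/2}\sum_{k=n}^{n+q_nt}d_k$ satisfy $W^n\Rightarrow R_0^{1/2}w$.

Part 1 constructs $d_k$, and Part 2 verifies (3.3). Parts 3 and 4 show that $M^n+G^{-1}W^n$ is negligible.

*Proof.* Fix $T>0$, take $n$ large, and put $N=n+\lfloor q_nT\rfloor+1$. The letter $C$ denotes nonrandom constants that do not depend on $n$ or $k$. By (1.2), $1/a_k\le1/a_n+o(q_n)$ uniformly for $n\le k\le N$. Thus (3.1) gives
$$\max_{n\le k\le N}1/a_k=o(q_n),\qquad \alpha_n:=\max_{n\le k\le N}a_k=o(q_n^{-1/2}).\tag{3.4}$$

*Part 1. A recursion with martingale noise.* Define
$$Y_k=X_k+h_k(X_k)=X_k+O(a_k),\qquad Z_k=Y_k/a_k.$$
Then $Y_{k+1}=X_k+a_k\bar g(X_k)+\eta_k$, where
$$\eta_k=a_k\psi_k(X_k)+h_{k+1}(X_{k+1})=O(a_k).$$
Hence $d_k=(\eta_k-E_k\eta_k)/a_{k+1}$ is uniformly bounded and $\mathcal F_{k+1}$-measurable, with $E_kd_k=0$. By (2.2) and (A2.2),
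$$E_k\eta_k-h_k(X_k)=E_k[h_{k+1}(X_{k+1})-h_{k+1}(X_k)]=O(a_k^2)(1+|X_k|).$$
It follows that
$$Y_{k+1}=Y_k+a_k\bar g(X_k)+a_{k+1}d_k+O(a_k^2)(1+|X_k|).\tag{3.5}$$
Divide by $a_{k+1}$ and use (A2.3) to get
$$Z_{k+1}=(I+a_kG_k)Z_k+d_k+\rho_k,\qquad |\rho_k|\le C(a_k+|Y_k|^2).\tag{3.6}$$
Here $\rho_k$ is $\mathcal F_k$-measurable, and the nonrandom matrix $G_k$ is defined by $I+a_kG_k=(a_k/a_{k+1})(I+a_kG)$. By (1.2), $G_k\to G$.

From now on use the norm $|x|=(x'Qx)^{1/2}$, where $Q>0$ solves $G'Q+QG=-I$, and its operator norm. Since $|x+aGx|^2=|x|^2-ax'x+O(a^2)|x|^2$, there is $\lambda>0$ such that
$$\|I+a_kG_k\|\le1-2\lambda a_k\quad\text{for large }k.\tag{3.7}$$

*Part 2. The covariance of the noise.* For $n\le k\le m_n(1)$, we have $\log(a_n/a_k)=\sum_{i=n}^{k-1}o(a_i)\to0$ uniformly. In particular, $a_n(m_n(s)-n)\to s$ for $s\le1$. By (A2.1), $\sup_{s\le1}|U^n(s)|$ is bounded in probability. Therefore, uniformly over the same $k$,
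$$\sqrt{a_n}\,Z_k=X_k/\sqrt{a_k}+o_P(1),\qquad \rho_k=O_P(a_n).$$
Summing (3.6) gives, uniformly in $s\le1$,
$$B^n(s):=\sqrt{a_n}\sum_{k=n}^{m_n(s)-1}d_k=U^n(s)-U^n(0)-\int_0^sGU^n(u)\,du+o_P(1).$$
By (2.1) and the continuous mapping theorem, $B^n$ converges weakly to $R_0^{1/2}w$ on $[0,1]$.

Fix an integer $\nu$, and cut $[n,m_n(1))$ into $\nu$ pieces at the points $m_n(j/\nu)$. Let $\Delta_j=B^n(j/\nu)-B^n((j-1)/\nu)$, and let $S_k$ be the sum of the $d_i$ that precede $d_k$ in its piece. Then
$$\sum_{j=1}^\nu\Delta_j\Delta_j'-a_n\sum_{k=n}^{m_n(1)-1}d_kd_k'=a_n\sum_{k=n}^{m_n(1)-1}(S_kd_k'+d_kS_k').$$
The $O(1/a_n)$ summands on the right are martingale differences, and $E|S_k|^2\le C/(\nu a_n)$ for large $n$. So the right side has mean square at most $C/\nu$, with $C$ independent of $\nu$. The first sum on the left converges in law to the average of $\nu$ independent copies of $\zeta\zeta'$, where $\zeta\sim N(0,R_0)$. Letting $n\to\infty$ and then $\nu\to\infty$ shows that $a_n\sum d_kd_k'\to R_0$ in probability, and hence in mean by boundedness. With $\ell_n=m_n(1)-n\sim1/a_n$, this says that
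$$E\Big\|\sum_{k=n}^{n+\ell_n-1}(d_kd_k'-R_0)\Big\|=o(\ell_n).\tag{3.8}$$

Now cover $[n,N)$ by consecutive blocks of the form $[i,i+\ell_i)$. By (3.8), the complete blocks contribute $o(q_n)$ in mean to $\sum_{k=n}^{N-1}(d_kd_k'-R_0)$. The incomplete block has $o(q_n)$ terms by the first bound in (3.4). Since $T$ is arbitrary, (3.3) holds, and $W^n\Rightarrow R_0^{1/2}w$.

*Part 3. One stopping time.* We show that
$$\max_{n\le k\le N}|Z_k|+\sum_{k=n}^{N-1}|\rho_k|=o_P(\sqrt{q_n}).\tag{3.9}$$
Fix $\varepsilon\in(0,1)$. Let $\tau$ be the first $k\ge n$ with $|Z_k|>\varepsilon\sqrt{q_n}$, and put $\sigma=\min(\tau,N)$.

For $n\le k<\sigma$, we have $|Y_k|\le\alpha_n\sqrt{q_n}\to0$. Since $|Y_k|^2=a_k|Y_k||Z_k|$, it follows that $|\rho_k|\le Ca_k+\lambda a_k|Z_k|$ for large $n$. By (3.7), the $\mathcal F_k$-measurable vector $\mu_k=Z_{k+1}-d_k$ then satisfies
$$|\mu_k|\le(1-\lambda a_k)|Z_k|+Ca_k.$$
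Convexity gives $|\mu_k|^p\le(1-\lambda a_k)|Z_k|^p+Ca_k$ for $p=2,4$. In the expansion of $|\mu_k+d_k|^p$, the term linear in $d_k$ has conditional mean zero. Thus, on $\{k<\sigma\}$,
$$E_k|Z_{k+1}|^2-|Z_k|^2\le-\lambda a_k|Z_k|^2+C,\tag{3.10}$$
$$E_k|Z_{k+1}|^4-|Z_k|^4\le-\lambda a_k|Z_k|^4+C|Z_k|^2+C\le C/a_k.\tag{3.11}$$

On $\{\tau>n\}$, the $Z_k$ with $n\le k\le\sigma$ are bounded, so we may sum over $n\le k<\sigma$ and take expectations. From (3.11),
$$\varepsilon^4P(n<\tau\le N)\le E\min\Big(\frac{|Z_n|^4}{q_n^2},1\Big)+\frac C{q_n^2}\sum_{k=n}^{N-1}\frac1{a_k}.$$
The last term tends to zero by (3.4). By (A2.1), $|Z_n|/\sqrt{q_n}=O_P((q_na_n)^{-1/2})=o_P(1)$, so the first term on the right and $P(\tau=n)$ also tend to zero. Hence $P(\tau\le N)\to0$, which is the bound on the maximum in (3.9).

From (3.10), $E\sum_{k=n}^{\sigma-1}a_k|Z_k|^2\le Cq_n$. Consequently
$$E\sum_{k=n}^{\sigma-1}|\rho_k|\le C\alpha_nE\sum_{k=n}^{\sigma-1}(1+a_k|Z_k|^2)\le C\alpha_nq_n=o(\sqrt{q_n}).$$
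Since $P(\sigma=N)\to1$, (3.9) follows.

*Part 4. Summing the iterates.* Define nonrandom matrices backward from $N$ by
$$H_N=-G^{-1},\qquad H_k=a_kI+H_{k+1}(I+a_kG_k).$$
The differences $D_k=H_k+G^{-1}$ satisfy $D_N=0$ and
$$D_k=D_{k+1}(I+a_kG_k)+a_k(I-G^{-1}G_k).$$
By (3.7) and backward induction,
$$\max_{n\le k\le N}\|D_k\|\le\lambda^{-1}\sup_{k\ge n}\|I-G^{-1}G_k\|\to0.$$

Multiplying (3.6) by $H_{k+1}$ gives $Y_k=H_kZ_k-H_{k+1}Z_{k+1}+H_{k+1}(d_k+\rho_k)$. So, for $n\le j<N$,
$$\sum_{k=n}^j(Y_k+G^{-1}d_k)=H_nZ_n-H_{j+1}Z_{j+1}+\sum_{k=n}^jH_{k+1}\rho_k+\sum_{k=n}^jD_{k+1}d_k.\tag{3.12}$$
The first three terms on the right are $o_P(\sqrt{q_n})$, uniformly in $j$, by (3.9). The last is a martingale with terminal mean square $o(q_n)$, so Doob's inequality gives the same bound for it. Finally, $\sum_{k=n}^{N-1}|X_k-Y_k|\le C\sum_{k=n}^{N-1}a_k=o(\sqrt{q_n})$. Therefore
$$\sup_{t\le T}|M^n(t)+G^{-1}W^n(t)|\to0\quad\text{in probability},$$
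and Part 2 yields $M^n\Rightarrow-G^{-1}R_0^{1/2}w$. □

**Discussion of the theorem.**

(a) *The size of the window.* For $a_n=n^{-\gamma}$ and $q_n=n$, the theorem covers $1/2<\gamma<1$, whereas (3.2) requires $2/3<\gamma<1$. The restriction $q_n=O(n)$ is not used.

(b) *Stability.* The Liapunov condition [1, (A3.5)] is not used either. By (A2.1), the iterate is near the origin when the window opens. By Part 3, the stability of $G$ keeps it there until the window closes, with probability tending to one.

## Appendix. Irregular gains.

If neither $a_n$ nor $q_n$ is monotone, (3.2) allows gains in the window that are far larger than $a_n$. We settle these remaining cases under the full hypotheses of [1].

Those hypotheses include the following Liapunov condition. There is a $C^2$ function $L\ge0$ with bounded Hessian such that $L(x)=x'Ax+o(|x|^2)$ at the origin, with $A>0$, and
$$L_x'\bar g\le-\kappa L,\qquad |L_x|^2\le KL,\qquad |g|^2\le K(L+1)\tag{1}$$
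for some $\kappa,K>0$. The relevant condition on the window is
$$\sum_{k=n}^{n+q_nT}a_k=o(\sqrt{q_n})\quad\text{for each }T.\tag{2}$$
It is the analogue for moving windows of a condition in [5], and it controls the familiar bias due to the curvature of $\bar g$; compare [14].

**PROPOSITION.** *Assume* (1.2) *and $q_na_n\to\infty$.*

(a) *If* (2) *holds, then* (A2.1)–(A2.3) *and the Liapunov condition imply $M^n\Rightarrow W$.*

(b) *If* (2) *fails, there is a scalar algorithm with these gains that satisfies* (A2.1)–(A2.3) *and the Liapunov condition, and for which $M^n\not\Rightarrow W$.*

*Proof of* (a). We first check that $L(x)\asymp|x|^2$. The upper bound follows from the bounded Hessian. Choose $c,\delta>0$ with $L(x)\ge c|x|^2$ for $|x|\le\delta$, and let $|x|>\delta$. Along the flow of $\bar g$, $L$ decays at least like $e^{-\kappa t}$. The image of the segment $[0,x]$ under the flow is connected, contains $0$, and eventually misses the sphere of radius $\delta$. It then lies inside that sphere, so the trajectory from $x$ reaches the sphere. Until it does, $L\ge c\delta^2$, and its speed is at most $C\sqrt L$ by (1). Integration gives $|x|\le\delta+C\sqrt{L(x)}\le C'\sqrt{L(x)}$.

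Taylor's formula, (3.5), and (1) now give
$$L(Y_{k+1})\le(1-\kappa a_k+Ca_k^2)L(Y_k)+a_{k+1}L_x(Y_k)'d_k+Ca_k^2.$$
Put $v_k=L(Y_k)/a_k^2\asymp|Z_k|^2$. By (1.2), for large $k$,
$$0\le v_{k+1}\le(1-\kappa a_k/2)v_k+\beta_k+C,\qquad E_k\beta_k=0,\quad\beta_k^2\le Cv_k.$$
Taking conditional expectations of this inequality and of its square yields
$$E_kv_{k+1}\le(1-\kappa a_k/2)v_k+C,\qquad E_kv_{k+1}^2\le v_k^2+C/a_k.\tag{3}$$

The second inequality replaces (3.11) and gives $\max_{n\le k\le N}|Z_k|=o_P(\sqrt{q_n})$ as before. For each $b$, the first inequality and (1.2) give $E[v_k;\,|X_0|\le b]=O(1/a_k)$ by induction. Hence $E[|\rho_k|;\,|X_0|\le b]=O(a_k)$. Since $b$ is arbitrary, (2) gives (3.9). Outside Part 3, the second half of (3.1) was used only to obtain (2), so the rest of the proof applies.

*Proof of* (b). Let the $\xi_k$ be independent symmetric signs, and take
$$X_0=0,\qquad g(x,\xi)=-x+f(x)+\xi,\qquad f(x)=\frac{x^2}{1+x^2}.$$
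Conditions (A2.2), (A2.3), and (1) hold with $h_k=0$, $G=-1$, and $L(x)=x^2$. The derivation of (3) used neither (A2.1) nor (2), so $EX_k^2=O(a_k)$. Thus $u_k=X_k/\sqrt{a_k}$ satisfies
$$u_{k+1}=(1-a_k)u_k+\sqrt{a_k}\,\xi_k+e_k,\qquad E|e_k|=o(a_k).$$
Deleting the $e_k$ changes $U^n$ by $o_P(1)$, uniformly on bounded intervals. What remains is a weighted sum of independent signs with variance tending to $1/2$. The Lindeberg and Donsker theorems then give (A2.1) with $R_0=1$; this is the simplest case of the classical theory in [13, §10.2].

Choose $T$ for which (2) fails. Since $EZ_k^2=O(1/a_k)=o(q_n)$ for $k=n,N$, (3.12) gives
$$M^n(T)=W^n(T)+J_n+o_P(1),\qquad J_n=q_n^{-1/2}\sum_{k=n}^{N-1}H_{k+1}\rho_k.$$
Here $H_k\to1$ uniformly and $\rho_k=(a_k/a_{k+1})f(X_k)\ge0$.

Since $\rho_k/a_k$ converges in law to $U(0)^2$, there is $c>0$ with $P(\rho_k\ge ca_k)\ge1/2$ for large $k$. Put $\Gamma_n=\sum_{k=n}^{N-1}a_k$. The variable $\sum_{k=n}^{N-1}a_k1_{\{\rho_k\ge ca_k\}}$ lies in $[0,\Gamma_n]$ and has mean at least $\Gamma_n/2$. It is therefore at least $\Gamma_n/4$ with probability at least $1/3$. So $J_n$ is nonnegative for large $n$ and does not tend to zero in probability.

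If $M^n(T)$ had the same limit law as $W^n(T)$, then
$$E[\arctan(W^n(T)+J_n)-\arctan W^n(T)]\to0.$$
As $W^n(T)$ is tight, this would force $J_n\to0$ in probability, a contradiction. □

Case (b) can occur under (3.2). Take
$$\frac1{a_n}=(n+1)^{1/8}+\sum_{j\ge1}\big(2^{8j}-2^{-j}|n-2^{16j}|\big)^+,\qquad q_n=\lfloor a_n^{-5/4}\rfloor.$$
The increments of $1/a_n$ tend to zero and $1/a_n=O(\sqrt n)$, so (1.2) and (3.2) hold. At $n=2^{16j}$, we have $q_n\sim2^{10j}$, and $a_k\sim2^{-2j}$ for $n+2^{9j}\le k\le n+q_n$. The sum in (2) with $T=1$ is thus of order $2^{8j}$, while $\sqrt{q_n}\sim2^{5j}$.

## REFERENCES

[1] H. J. Kushner and J. Yang, *Stochastic approximation with averaging of the iterates: Optimal asymptotic rate of convergence for general processes*, SIAM J. Control Optim., 31 (1993), pp. 1045–1062.

[2] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992), pp. 838–855.

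[3] D. Ruppert, *Efficient estimators from a slowly convergent Robbins–Monro process*, Tech. Report 781, School of Operations Research and Industrial Engineering, Cornell University, 1988.

[4] G. Yin, *On extensions of Polyak's averaging approach to stochastic approximation*, Stochastics Stochastics Rep., 36 (1991), pp. 245–264.

[5] G. Fort, *Central limit theorems for stochastic approximation with controlled Markov chain dynamics*, arXiv:1309.3116.

[6] S. Lee, Y. Liao, M. H. Seo, and Y. Shin, *Fast and robust online inference with stochastic gradient descent via random scaling*, arXiv:2106.03156.

[7] X. Li, J. Liang, and Z. Zhang, *Online statistical inference for nonlinear stochastic approximation with Markovian data*, arXiv:2302.07690.

[8] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer-Verlag, Berlin, 1990.

[9] M. I. Gordin, *The central limit theorem for stationary processes*, Soviet Math. Dokl., 10 (1969), pp. 1174–1176.

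[10] H. Rootzén, *On the functional central limit theorem for martingales*, Z. Wahrsch. Verw. Gebiete, 38 (1977), pp. 199–210.

[11] S. Dereich and S. Kassing, *Central limit theorems for stochastic gradient descent with averaging for stable manifolds*, arXiv:1912.09187.

[12] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, John Wiley, New York, 1986.

[13] H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer-Verlag, New York, 2003.

[14] X. Li, J. Liang, and Z. Zhang, *Weak convergence rates for partial-sum processes of nonlinear stochastic approximation*, arXiv:2609.40338.
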